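# Joint Learning of Input and Output Kernels Has Approximation Threshold 27/25

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the input and output components of a separable matrix-valued kernel can be learned together in polynomial time. For the non-convex least squares problem of Sindhwani, Minh and Lozano, we give a deterministic algorithm that comes within a factor $27/25+\varepsilon$ of the global optimum. The guarantee holds for every dataset, dictionary and choice of regularization parameters. For the sparse $l_1$ formulation used in nonlinear Granger causality, we prove that every factor below $27/25$ is NP-hard, even with univariate Gaussian kernels. We also find the exact threshold when the trace bound on the output kernel may be exceeded by a given factor. The algorithm rests on a matrix truncation inequality, which shows that eliminating the output kernel leaves an objective that is convex up to the factor $27/25$ in every dimension. Finally, we classify the pairs of $l_q$ and Schatten constraints for which the problem can be solved to arbitrary accuracy.

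## 1 Introduction

Consider regression with $n$ outputs in a vector-valued Reproducing Kernel Hilbert Space [2]. The most widely used kernels for this task are *separable*: a scalar input kernel multiplied by a positive semi-definite output matrix $L$. Sindhwani, Minh and Lozano [1] proposed to learn both factors, choosing the input kernel as a combination of $m$ dictionary elements and $L$ under a trace bound. In their application to time series, the dictionary weights define a causal graph.

Either factor can be learned by convex optimization when the other is fixed [3, 4, 6]. The joint problem is handled in [1] by block coordinate descent, with rates for the subproblems but no bound on the quality of the final answer. Two obstacles stand in the way of such a bound.

- The factors multiply. An input kernel and an output direction that are useful together can hold each other at weight zero. Exact alternating minimization can lose a factor of order $\sqrt m$ in this way.
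- The natural convex relaxation gives each dictionary element its own output matrix. Its solutions are not separable, and its value can be too small by a factor approaching $n$.

Section 4 gives examples of both. Our contributions are the following.

- **A global guarantee.** We solve the joint problem to within $27/25+\varepsilon$, for all the squared $l_p$ regularizers of [1], using $O(\varepsilon^{-2}m\log m)$ convex subproblems. This count does not depend on the sample size, the output dimension or the conditioning (Theorem 1).
- **A matching lower bound.** For $p=1$, no polynomial-time algorithm achieves a smaller constant unless P = NP. The two bounds also match when the algorithm is allowed $s\ge1$ times the trace budget (Theorem 2).
- **A dichotomy.** With an $l_q$ bound on the weights and a Schatten-$r$ bound on $L$, the problem is convex after a change of variables if $1/q+1/r\le1$. Otherwise it is NP-hard to approximate within some constant greater than one (Theorem 3).

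Full proofs are in the Supplementary Material (Section 6).

## 2 Vector-valued RLS & Joint Kernel Learning

We write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and use $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms.

**The joint problem.** Let $Y\in\mathbb R^{l\times n}$, $Y\ne0$, hold the targets of $l$ examples. Let $K_1,\dots,K_m\succeq0$ be the Gram matrices of the dictionary, and put $K_\eta=\sum_j\eta_jK_j$. For $p\in[1,2]$ and $q=p/(2-p)$, the Regularized Least Squares (RLS) problem of [1] is

$$
\min_{C,L,\eta}\ \frac1l\|K_\eta CL-Y\|_F^2+\lambda\operatorname{tr}(C^TK_\eta CL)
\quad\text{s.t.}\quad L\succeq0,\ \operatorname{tr}L\le\tau,\ \eta\ge0,\ \|\eta\|_q\le1. \tag{1}
$$

**Eliminating the coefficients.** Replace $K_j$ by $\tau K_j/(\lambda l)$ and $L$ by $L/\tau$. The minimum over $C$ is then $F(K_\eta,L)/l$, where, with $y=\operatorname{vec}(Y^T)$,

$$
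F(K,L)=y^T(I+K\otimes L)^{-1}y=\max_Z\ \big\{2\langle Y,Z\rangle-\|Z\|_F^2-\operatorname{tr}(Z^TKZL)\big\}. \tag{2}
$$

The maximizer is the *residual*. It solves the Sylvester equation $Z+KZL=Y$, and the optimal coefficients are $C=Z/(\lambda l)$. By (2), $F$ is convex and non-increasing in each argument separately. Also,

$$
F(K/c,L)\le c\,F(K,L)\quad(c\ge1),\qquad F(K,L)\ge\frac{\|Y\|_F^2}{1+\|K\|\,\|L\|}. \tag{3}
$$

**Eliminating the output kernel.** For $s\ge1$ define

$$
J_s(K)=\min_{L\succeq0,\ \operatorname{tr}L\le s}F(K,L),\qquad J=J_1,\qquad
\mathrm{OPT}=\min_{\eta\ge0,\ \|\eta\|_q\le1}J(K_\eta).
$$

The optimum of (1) is $\mathrm{OPT}/l$. Evaluating $J_s$ is a convex problem, but $J_s$ is not a convex function of $K$.

In statements about running time, the data are rational and the parameters $p,q,r,s$ are fixed and rational ($q$ and $r$ may also be infinite).

## 3 Learning over a Dictionary with a Global Guarantee

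We allow an algorithm the trace budget $s\ge1$, and compare its objective with OPT, which uses budget one. The case $s=1$ is exactly problem (1). The best possible ratio turns out to be

$$
\rho(s)=\max_{0\le t\le1}\frac1{(1-t/2)(1+st^2)}. \tag{4}
$$

The denominator has derivative $(st(4-3t)-1)/2$. Hence the maximizer lies in $(0,1/3]$ and satisfies

$$
s=\frac1{t(4-3t)},\qquad \rho(s)=\frac{4-3t}{(2-t)^2}. \tag{5}
$$

In particular $\rho(1)=27/25$, and $\rho(s)=1+1/(16s)+O(s^{-2})$ for large $s$. We abbreviate $\rho=\rho(s)$ and $\beta=s\rho$.

### 3.1 Algorithms

For $p=2$ the weights $\eta_j=1$ are optimal and only a convex problem remains. Assume therefore that $p<2$.

The gradient of $J$ can miss a useful kernel entirely, because it only sees output directions in the range of the current $L$. We replace it by a matrix that gives a valid lower bound at *every* input kernel. Each round starts from a current Gram matrix $\bar K$ and has three steps. A small parameter $\delta>0$ is fixed below.

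**A. Output Kernel Solver.** Compute a minimizer $\bar L$ for $J_s(\bar K)$ and its residual $Z$. The matrix $Y^TZ$ is symmetric and positive semi-definite (Section 6.2). Put

$$
S=Z^TZ,\qquad H=Y^TZ+\delta I,\qquad \mu=\|Z^T\bar KZ\|+\delta .
$$

**B. Supporting Hyperplane.** Solve the strongly convex $n\times n$ problem

$$
R=\arg\min\Big\{\tfrac12\operatorname{tr}(HR^2)-\tfrac1\rho\operatorname{tr}(SR)\ :\ R=R^T\succeq\tfrac23I\Big\}. \tag{6}
$$

When the constraint is inactive, this is a Lyapunov equation. Set

$$
P=R^{-1},\qquad \Gamma=\frac{HR+RH}2-\frac S\rho,\qquad
B=\frac{3}{2\beta}\Gamma+\frac{P^2SP^2}{16\beta\rho}, \tag{7}
$$

and let $G=ZBZ^T/\mu$.

**Proposition 1 (Approximate supporting hyperplane).** *We have $G\succeq0$, and for every $K\succeq0$,*

$$
J_s(\bar K)\le\rho\,J(K)+\langle G,K-\bar K\rangle+(n+s)\delta. \tag{8}
$$

*In particular, every integrable random matrix $K\succeq0$ satisfies*

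$$
J(\mathbb EK)\le\tfrac{27}{25}\,\mathbb EJ(K). \tag{9}
$$

The proof (Sections 6.1 and 6.2) uses $Z$ as a test matrix in (2) for the competing kernel $K$. It first rescales $Z$ by $P$, and then clips the output directions in which the quadratic term is too large. Problem (6) chooses $P$ so that the loss linear in the clipping is confined to $\Gamma$, where it can be paid for. No commutation between $H$, $S$ and $Z^TKZ$ is needed.

**C. Multiplicative Updates for $\eta$.** Maintain a probability vector $\xi$, initially uniform, with $\eta_j=\xi_j^{1/q}$ and $\bar K=K_\eta$. Compute

$$
b_j=\frac{\eta_j}{q\,\xi_j}\langle G,K_j\rangle,\qquad g_j=\frac{b_j}{\max_ib_i},\qquad
\xi_j\leftarrow\frac{\xi_j(1+hg_j)}{1+h\langle g,\xi\rangle}. \tag{10}
$$

For a target accuracy $\varepsilon\in(0,1]$, use

$$
h=\frac\varepsilon8,\qquad
\delta=\frac{h\|Y\|_F^2}{(n+s+3)(1+\sum_j\operatorname{tr}K_j)},\qquad
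T=\Big\lfloor\frac{4m\ln m}{h^2}\Big\rfloor+1 .
$$

Stop after $T$ rounds, or earlier if $b=0$. Return the best pair $(\eta,\bar L)$ encountered.

**Theorem 1.** *For every $p\in[1,2)$ and $s\ge1$, the algorithm returns $\eta\ge0$ and $L\succeq0$ with $\|\eta\|_q\le1$, $\operatorname{tr}L\le s$ and*

$$
F(K_\eta,L)\le(\rho(s)+\varepsilon)\,\mathrm{OPT}.
$$

*With inexact inner solvers, it runs in time polynomial in the input length and $1/\varepsilon$. In particular, problem (1) has a polynomial-time $(27/25+\varepsilon)$-approximation.*

The proof is in Section 6.3.

**Remarks.** Step A is the fixed-input-kernel problem for which [1] develops conjugate gradient and Frank–Wolfe solvers. Step B involves only $n\times n$ matrices. The matrix $G$ need not be formed, since $\langle G,K_j\rangle=\langle B,Z^TK_jZ\rangle/\mu$. Proposition 1 does not refer to the dictionary, so it also supplies cutting planes for any other convex family of input kernels.

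### 3.2 Computational Complexity Results

The constant in Theorem 1 cannot be improved.

**Theorem 2.** *Fix $s\ge1$ and $0<\varepsilon<\rho(s)-1$.*

*(A) For $p=1$, it is NP-hard to find $\eta\ge0$ and $L\succeq0$ with $\|\eta\|_q\le1$, $\operatorname{tr}L\le s$ and $F(K_\eta,L)\le(\rho(s)-\varepsilon)\,\mathrm{OPT}$.*

*(B) This remains true when the targets are class indicator vectors and the dictionary consists of one Gaussian kernel per input coordinate.*

*(C) There is $p_0>1$, depending on $s$ and $\varepsilon$, such that (A) holds for every $p\in[1,p_0]$.*

The proof is in Section 6.4. The two factors in (4) have a direct meaning there. A planted solution concentrates both kernels on the same fraction $t$ of the examples, and has value $1-t/2$ per example. When nothing is planted, the two kernels cannot be aligned, and the value is essentially at least $1/(1+st^2)$.

The trace is only one way to constrain $L$; for instance, [3] uses the Frobenius norm. The next result identifies which choices make the joint problem easy.

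**Theorem 3.** *Fix $q,r\in[1,\infty]$. Consider minimizing $F(K_\eta,L)$ over $\eta\ge0$ with $\|\eta\|_q\le1$, and $L\succeq0$ with Schatten-$r$ norm at most one.*

*(A) If $1/q+1/r\le1$, the problem is equivalent to a convex program. It can be solved within a factor $1+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

*(B) If $1/q+1/r>1$, there is $\varepsilon_0>0$, depending only on $q$ and $r$, such that approximation within $1+\varepsilon_0$ is NP-hard.*

The proof is in Section 6.5. Unless P = NP, problem (1) therefore has a polynomial-time approximation scheme only for $p=2$, where no input kernel is learned. With a Frobenius bound in place of the trace bound, it has one exactly when $p\ge4/3$.

## 4 Illustrative Studies

The following examples are analytical. In each, $L$ may be taken diagonal by Lemma 2 in Section 6.4.

**Tightness with Three Outputs.** Let $Y=I_3$, and let $K=e_ie_i^T$ for a uniformly random $i\in\{1,2,3\}$. Then $J(K)=5/2$, while $J(\mathbb EK)=J(I/3)=27/10$. Thus equality holds in (9).

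**Cost of Dropping Separability.** Let $p=1$, $Y=I_n$ and $K_j=c\,e_je_j^T$ for $j\le n$. As $c\to\infty$, $c\cdot\mathrm{OPT}$ tends to $\min\sum_j1/(\eta_jL_{jj})=n^3$. The convex relaxation allows $\sum_jK_j\otimes L_j$ with $\sum_j\operatorname{tr}L_j\le1$. Taking $L_j=e_je_j^T/n$ shows that its value is at most $n^2/c$.

**Behaviour of Alternating Minimization.** Exact minimization over one kernel at a time does not give any constant ratio.

**Proposition 2.** *Let $p=1$. For infinitely many $m$ there is an instance on which exact alternating minimization of $F$, started from uniform weights, stops at a value at least $\frac15\sqrt{m-1}\cdot\mathrm{OPT}$. The final point minimizes (1) in each of the blocks $C$, $L$ and $\eta$.*

The proof is in Section 6.6.

### 4.1 Application: Non-linear Granger Causality

The method of [1] solves (1) with a sparse regularizer once for each node of a network of time series. Each dictionary element depends on the history of one candidate parent, and the weights define the incoming edges.

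Theorem 1 fits every node to within $8\%+\varepsilon$ of its optimal regularized risk. Conversely, take lag one and one Gaussian kernel for each of the other nodes. The inputs and targets of a node can then be arbitrary, so Theorem 2(B) applies.

These are guarantees on the objective, and they do not by themselves imply recovery of a true graph. The difference between algorithms can nevertheless change the graph. In the instance of Proposition 2, alternating minimization gives weight zero to the only kernel that can explain almost all of $\|Y\|_F^2$. For large $m$, every constant-factor approximation keeps that kernel.

## 5 Related Work and Conclusion

The closest work is [1], which poses the joint problem. For a fixed input kernel, global optimality was established in [3] and extended in [4, 5]. For a fixed output operator, the input weights are learned in [6]. A related model with learned feature and task covariances is treated in [7] as a multiconvex problem, again by block minimization. Convex formulations are obtained in [8, 9] by passing to sums of separable kernels. We know of no earlier constant-factor guarantee or hardness of approximation result for (1).

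Several ingredients of our proofs come from elsewhere. Spectral clipping, and the scalar bound $d(\nu)^2\le\nu/16$ in Lemma 1, appear in Haagerup and Musat's work on noncommutative Khintchine inequalities [10]. The new step here is the rescaling (6), which yields the sharp constant together with a computable hyperplane. Following a surrogate direction is the idea of non-oblivious local search, as in [12], and the normalization in (10) is in the style of Garg and Könemann [11].

The reduction for Theorem 2 follows the covering reductions of Feige [15]. It uses a biased long code [16, 17] and randomized decoding as in [18]. The concavity behind Theorem 3(A) is an elementary case of Lieb's theorem [19]. The same condition on the exponents gives tractability for norms of nonnegative matrices [20].

The approximation threshold of sparse joint kernel learning is thus $27/25$. For a fixed $1<p<2$ we have shown that the threshold lies in $(1,27/25]$ and tends to $27/25$ as $p\to1$, but we have not determined its value. Other loss functions and partially observed outputs also remain open.

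## 6 Supplementary Material

### 6.1 A matrix truncation inequality

**Lemma 1.** *Let $H\succ0$ and $S\succeq0$, and define $B$ by (6) and (7). Then $B\succeq0$. For every $N\succeq0$ there is a matrix $X$ with $\|X\|\le3/2$, $X^TNX\preceq\beta I$ and*

$$
2\operatorname{tr}(HX)-\tfrac1\rho\operatorname{tr}(X^TSX)\ \ge\ 2\operatorname{tr}H-\operatorname{tr}S-\langle B,N-I\rangle. \tag{11}
$$

*Proof.* **Optimality of $R$.** The gradient of the objective in (6) is $\Gamma$. The feasible set is a translate of the self-dual cone of positive semi-definite matrices, so $\Gamma\succeq0$ and $\langle\Gamma,R-\frac23I\rangle=0$. Hence

$$
\Gamma R=\tfrac23\Gamma,\qquad P\Gamma P=\tfrac94\Gamma,\qquad 0\prec P\preceq\tfrac32I. \tag{12}
$$

In particular $B\succeq0$.

**Clipping.** Let $d(\nu)=0$ for $0\le\nu\le1$, and $d(\nu)=1-\nu^{-1/2}$ for $\nu>1$. Then

$$
\nu(1-d(\nu))^2\le1,\qquad d(\nu)^2\le\frac\nu{16},\qquad d(\nu)\le\frac{4\nu}{27}.
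$$

With $x=\nu^{-1/2}$, the last two bounds are $x^2(1-x)^2\le1/16$ and $x^2(1-x)\le4/27$ on $[0,1]$. Define

$$
D=d(PNP/\beta),\qquad X=P(I-D).
$$

Since $0\preceq D\preceq I$, we have $\|X\|\le3/2$. Functional calculus for the single matrix $PNP$ gives

$$
X^TNX=(I-D)PNP(I-D)\preceq\beta I,\qquad
D^2\preceq\frac{PNP}{16\beta},\qquad D\preceq\frac{4PNP}{27\beta}. \tag{13}
$$

**An identity.** Put $W=I-R-D$. This matrix is symmetric, and $X=I+PW$. By (7) and (12),

$$
\tfrac12(HP+PH)=P(\Gamma+S/\rho)P=\tfrac94\Gamma+\tfrac1\rho PSP .
$$

Therefore

$$
2\operatorname{tr}(HX)=2\operatorname{tr}H+\tfrac92\langle\Gamma,W\rangle+\tfrac2\rho\langle S,PWP\rangle .
$$

Now $PWP=P^2-P-PDP$ and $XX^T=P^2-2PDP+PD^2P$. The terms in $PDP$ cancel, so the left side of (11) equals

$$
2\operatorname{tr}H+\tfrac92\langle\Gamma,W\rangle-\tfrac1\rho\big\langle S,\ 2P-P^2+PD^2P\big\rangle. \tag{14}
$$

**The term in $\Gamma$.** By (12), (13) and $\beta\ge1$,

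$$
\langle\Gamma,W\rangle=\tfrac13\operatorname{tr}\Gamma-\langle\Gamma,D\rangle
\ \ge\ \tfrac13\operatorname{tr}\Gamma-\tfrac1{3\beta}\langle\Gamma,N\rangle
\ \ge\ -\tfrac1{3\beta}\langle\Gamma,N-I\rangle. \tag{15}
$$

**The term in $S$.** Let $t\le1/3$ be as in (5), so that $1/\beta=t(2-t)^2$. For $c\in[0,3/2]$, put $x=(1-t/2)c\in[0,3/2]$. Then

$$
\begin{aligned}
(2-t)^2\Big(\rho-2c+c^2-\frac{c^4}{16\beta}\Big)
&=4-3t-4(2-t)x+4x^2-tx^4\\
&=(1-x)^2\big(4-t(x^2+2x+3)\big).
\end{aligned}
$$

This is nonnegative because $x^2+2x+3\le33/4$. Applying it to the eigenvalues of $P$ gives $2P-P^2+P^4/(16\beta)\preceq\rho I$. Together with (13),

$$
2P-P^2+PD^2P\ \preceq\ \rho I+\frac{P^2(N-I)P^2}{16\beta}. \tag{16}
$$

Substituting (15) and (16) into (14) proves (11). ∎

### 6.2 Supporting hyperplanes

*Proof of Proposition 1.* Put $Q=Z^T\bar KZ$. By (2), the gradient of $F(\bar K,\cdot)$ at $\bar L$ is $-Q$. So $\bar L$ maximizes $\langle Q,L\rangle$ over $L\succeq0$ with $\operatorname{tr}L\le s$. It follows that $\langle Q,\bar L\rangle=s\|Q\|$ and $\bar LQ=\|Q\|\bar L$. Since $Y=Z+\bar KZ\bar L$,

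$$
Y^TZ=S+\|Q\|\bar L\succeq0,\qquad
J_s(\bar K)=2\langle Y,Z\rangle-\operatorname{tr}S-s\|Q\|. \tag{17}
$$

Thus $H\succeq\delta I$, Lemma 1 applies, and $G\succeq0$.

Given $K\succeq0$, put $N=Z^TKZ/\mu$ and take $X$ from Lemma 1. Use $ZX/\rho$ as a test matrix in (2). For every $L\succeq0$ with $\operatorname{tr}L\le1$, the last term of (2) is

$$
\rho^{-2}\mu\operatorname{tr}(X^TNXL)\le\rho^{-2}\mu\beta=s\mu/\rho .
$$

Since $Y^TZ=H-\delta I$ and $\operatorname{tr}X\le3n/2$, we obtain

$$
\begin{aligned}
\rho J(K)&\ge2\operatorname{tr}(Y^TZX)-\tfrac1\rho\operatorname{tr}(X^TSX)-s\mu\\
&\ge2\operatorname{tr}H-\operatorname{tr}S-\langle B,N-I\rangle-3n\delta-s\mu\\
&=J_s(\bar K)-(n+s)\delta-\langle B,N-I\rangle .
\end{aligned}
$$

Finally $Q/\mu\preceq I$, so $\langle B,N-I\rangle\le\langle B,N-Q/\mu\rangle=\langle G,K-\bar K\rangle$. This proves (8).

For (9), set $s=1$ and $\bar K=\mathbb EK$, take expectations in (8), and let $\delta\to0$. ∎

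### 6.3 Convergence of the outer iteration

*Proof of Theorem 1.* We allow inexact computation. In each round, suppose that the recorded output kernel $\hat L$ is feasible with $F(\bar K,\hat L)\le J_s(\bar K)+\delta$. Suppose also that the update and the stopping rule use a vector $\hat b\ge0$ with $\|\hat b-b\|_\infty\le\delta$. By (3), our choice of $\delta$ ensures $(n+s+3)\delta\le h\,\mathrm{OPT}$.

**One round.** Let $\eta^*$ be optimal. By monotonicity we may assume that $\xi_j^*=(\eta_j^*)^q$ defines a probability vector. Put

$$
\xi'=\frac{\xi^*}{(1+h)^2},\qquad \eta_j'=(\xi_j')^{1/q}.
$$

By (3), $J(K_{\eta'})\le(1+h)^2\,\mathrm{OPT}$. Since $x^{1/q}$ is concave and $\langle G,K_j\rangle\ge0$,

$$
\langle G,K_{\eta'}-K_\eta\rangle\le\langle b,\xi'-\xi\rangle\le\langle\hat b,\xi'-\xi\rangle+2\delta .
$$

Proposition 1 now gives

$$
F(K_\eta,\hat L)\le\big(\rho(1+h)^2+h\big)\mathrm{OPT}+\langle\hat b,\xi'-\xi\rangle. \tag{18}
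$$

**Some round is good.** We claim that the last term of (18) is nonpositive in some round. This is clear if the algorithm stops with $\hat b=0$. Otherwise, suppose it is positive in all $T$ rounds. Define

$$
\zeta=\frac{\xi^*+(h/m)\mathbf 1}{1+h},\qquad \Psi(\xi)=\sum_j\zeta_j\ln\frac{\zeta_j}{\xi_j}.
$$

The relative entropy $\Psi$ is nonnegative, and initially at most $\ln m$. Using $x/(1+x)\le\ln(1+x)\le x$, each update decreases it by

$$
\begin{aligned}
\sum_j\zeta_j\ln(1+hg_j)-\ln(1+h\langle g,\xi\rangle)
&\ge h\Big\langle g,\frac\zeta{1+h}-\xi\Big\rangle\\
&=h\langle g,\xi'-\xi\rangle+\frac{h^2\sum_jg_j}{m(1+h)^2}\ \ge\ \frac{h^2}{4m}.
\end{aligned}
$$

The last step uses $\max_jg_j=1$. Since $Th^2/(4m)>\ln m$, this is a contradiction.

Round each recorded $\eta$ down to a rational vector, losing at most a factor $1+h$ in each coordinate. The objectives of the recorded pairs can then be compared exactly. By (3) and (18), the best pair has ratio at most

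$$
(1+h)\big(\rho(1+h)^2+h\big)\le\rho+5h\le\rho+\varepsilon ,
$$

where we used $\rho\le27/25$ and $h\le1/8$.

**Precision.** Write "poly" for a polynomial in the input length and $1/\varepsilon$. We have $\delta\ge2^{-\mathrm{poly}}$ and $\xi_j\ge(1+h)^{-T}/m$, and all quantities above are at most $2^{\mathrm{poly}}$ in magnitude. The ellipsoid method [22] solves the convex problems of Steps A and B to additive error $2^{-\mathrm{poly}}$ in polynomial time.

Let $\hat Z$ be the residual of a feasible $\hat L$. The maximand in (2) at $(\bar K,\hat L)$ is a quadratic with Hessian at most $-2I$, and it is maximized at $\hat Z$. By (17), its value at $Z$ is at least $J_s(\bar K)$. Therefore

$$
\|\hat Z-Z\|_F^2\le F(\bar K,\hat L)-J_s(\bar K).
$$

So $Z$, and hence $H$, $S$ and $\mu$, can be computed to error $2^{-\mathrm{poly}}$.

Problem (6) is $\delta$-strongly convex, $\|P\|\le3/2$, and $\mu\ge\delta$. Errors in these inputs are thus amplified by at most $2^{\mathrm{poly}}$ in $R$, $B$ and $b$. We can therefore compute $\hat b$ with entries that are integer multiples of $\delta/2$. The $T$ updates (10) can then be performed exactly with polynomially many bits. ∎

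### 6.4 Optimality of the approximation ratio

**Lemma 2.** *Suppose that $K=\operatorname{diag}(\kappa_i)$ and that row $i$ of $Y$ is $y_ie_{o(i)}^T$. Then*

$$
F(K,L)\ge\sum_i\frac{y_i^2}{1+\kappa_iL_{o(i),o(i)}},
$$

*with equality exactly when $e_{o(i)}$ is an eigenvector of $L$ for every $i$ with $y_i\kappa_i\ne0$. Consequently, under any Schatten norm bound, $L$ may be taken diagonal.*

*Proof.* By (2), $F=\sum_iy_i^2\,e_{o(i)}^T(I+\kappa_iL)^{-1}e_{o(i)}$. Apply Jensen's inequality in an eigenbasis of $L$. Replacing $L$ by its diagonal does not increase any Schatten norm. ∎

We use the following form of the PCP and parallel repetition theorems [13, 14, 15].

**Label Cover.** An instance is a biregular bipartite graph $(U,V,E)$ with a map $\pi_e:\mathcal A\to\mathcal B$ for each edge. Labelings $a:U\to\mathcal A$ and $b:V\to\mathcal B$ satisfy $e=(u,v)$ if $\pi_e(a(u))=b(v)$. For every $\sigma>0$ there are finite sets $\mathcal A,\mathcal B$ for which it is NP-hard to distinguish the following cases:

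- some labeling satisfies every edge;
- every labeling satisfies at most a fraction $\sigma$ of the edges.

*Proof of Theorem 2.* **(A) Construction.** Fix a rational $t\in(0,1)$, an integer $d\ge1$ with $td$ integral, and an integer $k\ge1$. For $z\in\{1,\dots,d\}^{\mathcal B}$ and $b\in\mathcal B$, put $\chi_b(z)=\mathbf 1[z_b\le td]$. For uniform $z$, these are independent Bernoulli variables of mean $t$. Write $v(e)$ for the endpoint of $e$ in $V$.

- The *outputs* are the pairs $(v,z)$, so $n=|V|d^{|\mathcal B|}$.
- The *examples* are the tuples $\omega=(\mathbf u,i,e,z)$, where $\mathbf u\in U^k$, $1\le i\le k$, and $e$ is an edge at $u_i$. The target of $\omega$ is the indicator vector of the output $(v(e),z)$.
- The *kernels* are indexed by $(\mathbf u,\mathbf a)\in U^k\times\mathcal A^k$. Each Gram matrix is diagonal. Its entry at $(\mathbf u',i,e,z)$ is $c\,\mathbf 1[\mathbf u'=\mathbf u]\,\chi_{\pi_e(a_i)}(z)$, where $c=|U|^ktn$.

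For fixed $t,d,k,\sigma$, the instance has polynomial size. Given $\eta$ and $L$, define

$$
\kappa(\omega)=|U|^k\sum_{\mathbf a}\eta_{\mathbf u,\mathbf a}\,\chi_{\pi_e(a_i)}(z),\qquad
w(v,z)=tn\,L_{(v,z),(v,z)} .
$$

Let $\omega$ be a uniformly random example, and evaluate $w$ at its output $(v(e),z)$. By biregularity, each of $\mathbf u$, $e$ and $(v(e),z)$ is uniformly distributed. Lemma 2 gives

$$
\frac{F(K_\eta,L)}l\ge\mathbb E\frac1{1+\kappa w},\qquad \mathbb Ew=t\operatorname{tr}L, \tag{19}
$$

with equality for diagonal $L$.

**Completeness.** Suppose that $(a,b)$ satisfies every edge. For each $\mathbf u$, give weight $|U|^{-k}$ to the kernel $(\mathbf u,(a(u_1),\dots,a(u_k)))$. Take $L$ diagonal with $w(v,z)=\chi_{b(v)}(z)$. Then $\|\eta\|_1=\operatorname{tr}L=1$, and $\kappa=w$ is Bernoulli of mean $t$. Hence

$$
\mathrm{OPT}/l\le1-t/2. \tag{20}
$$

**Soundness.** Suppose that no labeling satisfies more than a fraction $\sigma$ of the edges. Fix any $\eta\ge0$ and $L\succeq0$ with $\|\eta\|_1\le1$ and $\operatorname{tr}L\le s$. Put

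$$
g=\frac{tw}{(1+tw)^2}\in[0,\tfrac14].
$$

The tangent at $\kappa=t$ to the convex function $\kappa\mapsto1/(1+\kappa w)$ gives

$$
\frac1{1+\kappa w}\ge\frac1{1+tw}+g-\frac{\kappa g}t. \tag{21}
$$

To control the last term, define for $u\in U$

$$
M(u)=\max_{a\in\mathcal A}\ \frac1t\,\mathbb E_{e\ni u,\,z}\big[\chi_{\pi_e(a)}(z)\,g(v(e),z)\big]\in[0,\tfrac14],
$$

and let $a(u)$ attain the maximum. Put

$$
\hat g(v,b)=\mathbb E_z\big[(\chi_b(z)-t)\,g(v,z)\big].
$$

The functions $\chi_b-t$ are orthogonal and have norm at most one. Bessel's inequality therefore gives $\sum_b\hat g(v,b)^2\le1$.

Label each $u$ by $a(u)$. Label each $v$ at random, choosing $b$ with probability at least $\hat g(v,b)^2$. The expected fraction of satisfied edges is at most $\sigma$, so $\mathbb E_{e=(u,v)}\,\hat g(v,\pi_e(a(u)))^2\le\sigma$. By Cauchy–Schwarz,

$$
\mathbb E_uM(u)=\mathbb Eg+\frac1t\,\mathbb E_{e=(u,v)}\,\hat g\big(v,\pi_e(a(u))\big)\le\mathbb Eg+\frac{\sqrt\sigma}t. \tag{22}
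$$

This bounds only the average of $M$, whereas $\eta$ is free to concentrate. The tuples deal with this. Call $\mathbf u$ *good* if

$$
\frac1k\sum_iM(u_i)\le\mathbb E_uM(u)+k^{-1/3}.
$$

By Chebyshev's inequality, a uniform tuple fails to be good with probability at most $k^{-1/3}$. The definitions of $\kappa$ and $M$, together with $\|\eta\|_1\le1$ and (22), give

$$
\mathbb E\Big[\mathbf 1_{\rm good}\frac{\kappa g}t\Big]
\le\sum_{\mathbf u\ \rm good}\sum_{\mathbf a}\eta_{\mathbf u,\mathbf a}\,\frac1k\sum_iM(u_i)
\le\mathbb Eg+\frac{\sqrt\sigma}t+k^{-1/3}.
$$

In (19), use (21) on good tuples and the lower bound zero on the others. Since $1/(1+tw)+g\le1$,

$$
\begin{aligned}
\frac{F(K_\eta,L)}l
&\ge\mathbb E\Big[\frac1{1+tw}+g\Big]-k^{-1/3}-\Big(\mathbb Eg+\frac{\sqrt\sigma}t+k^{-1/3}\Big)\\
&\ge\frac1{1+st^2}-\frac{\sqrt\sigma}t-2k^{-1/3}.
\end{aligned} \tag{23}
$$

The last step is Jensen's inequality with $\mathbb Ew\le st$.

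Choose $t$ close to the maximizer in (4), then $\sigma$ small and $k$ large. The ratio of the bounds (23) and (20) then exceeds $\rho(s)-\varepsilon$. Evaluating $F$ at the output of an algorithm with that ratio would distinguish the two cases of Label Cover.

**(B)** Replace every example by $N$ copies with the same target, and give each copy an input in $\mathbb Z^m$. In coordinate $j$, the copies of $\omega$ share one value if $K_j(\omega,\omega)=c$. Apart from these coincidences, the values in that coordinate are distinct integers between $1$ and $lN$.

Use the Gaussian kernels $2^{-N(x_j-x_j')^2}$. Choose $\tau/\lambda$ so that the normalization of Section 2 multiplies the Gram matrices by $c/N$.

After scaling, each Gram matrix is within $cl2^{-N}$, in operator norm, of the scaled Gram matrix of $\mathbf 1[x_j=x_j']$. The latter preserves the subspace of vectors that are constant on the copies of each example, and this subspace contains the columns of the target matrix. On it, that matrix acts as $K_j$ with each zero diagonal entry replaced by $c/N$.

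For $A,A'\succeq0$ we have $\|(I+A)^{-1}-(I+A')^{-1}\|\le\|A-A'\|$. So the objective per example changes by at most $sc\,(1/N+l2^{-N})$, uniformly over feasible $(\eta,L)$. A polynomially large $N$ preserves the gap, and all Gram entries have polynomially many bits.

**(C)** For $q>1$, multiply the Gram matrices in (A) by $|U|^{-k(1-1/q)}$. Weights $|U|^{-k/q}$ on the planted kernels again give (20).

Every feasible $\eta$ satisfies $\|\eta\|_1\le(|U||\mathcal A|)^{k(1-1/q)}$. By (3), the bound (23) therefore loses at most a factor $|\mathcal A|^{k(1-1/q)}$. Since $\mathcal A$ and $k$ depend only on $s$ and $\varepsilon$, this factor tends to one as $p\to1$, uniformly over instances. ∎

### 6.5 The tractability boundary

*Proof of Theorem 3.* **(A)** If $q=\infty$ or $r=\infty$, monotonicity fixes $\eta=\mathbf 1$ or $L=I$, and the remaining problem is convex.

Otherwise substitute $\xi_j=\eta_j^q$ and $\Lambda=L^r$. The constraints become $\xi\ge0$, $\sum_j\xi_j\le1$, $\Lambda\succeq0$ and $\operatorname{tr}\Lambda\le1$. By (2), the objective is

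$$
\max_Z\Big\{2\langle Y,Z\rangle-\|Z\|_F^2-\sum_j\xi_j^{1/q}\varphi_j(\Lambda)\Big\},\qquad
\varphi_j(\Lambda)=\operatorname{tr}\big(Z^TK_jZ\,\Lambda^{1/r}\big).
$$

The map $\Lambda\mapsto\Lambda^{1/r}$ is operator concave [23, Chapter V], so $\varphi_j$ is concave. Thus $\varphi_j^r$ is quasi-concave and homogeneous of degree one. It is either identically zero or positive on positive definite matrices, and hence it is concave.

The function $(x,y)\mapsto x^{1/q}y^{1/r}$ is concave and non-decreasing when $1/q+1/r\le1$. So each term $\xi_j^{1/q}\varphi_j(\Lambda)$ is jointly concave, and the objective is a maximum of convex functions.

The objective is bounded by $\|Y\|_F^2$ and can be evaluated to any number of bits in polynomial time. The ellipsoid method [22] therefore minimizes it to additive error $\varepsilon\|Y\|_F^2/(1+\sum_j\operatorname{tr}K_j)$ within the stated time. By (3), this is a relative error of at most $\varepsilon$.

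**(B)** Put $\gamma=1/q+1/r>1$; both exponents are then finite. We use the gap hardness of vertex cover on cubic graphs [13, 21]. For some rational $\delta_0>0$, given a cubic graph $(V,E)$ and $k\le|V|$, it is NP-hard to distinguish whether the smallest vertex cover has size at most $k$ or at least $k+\delta_0|E|$.

**Construction.** Call the elements of $V\cup E$ *sites*. Each site $x$ has its own kernel, of weight $\eta_x$, and its own output, with $w_x=L_{xx}$. Put $T=|E|+k\le2|E|$. We use the budgets

$$
\sum_x\eta_x^q\le T,\qquad \sum_xw_x^r\le T .
$$

Multiplying the Gram matrices by $T^\gamma$ converts these to unit budgets. By (3), a close rational approximation of that factor suffices.

All Gram matrices are diagonal, and there are two kinds of examples. The constants $\alpha$ and $c$ are chosen below.

- Each site $x$ has an example whose target is the indicator of output $x$. On it, kernel $x$ has value $\gamma-1$ and the other kernels vanish.
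- Each edge $e=uv$ has a further example whose target is $\sqrt\alpha$ times the indicator of output $e$. On it, kernels $u$ and $v$ have value $c$ and the other kernels vanish.

By Lemma 2 we may take $L$ diagonal, and then

$$
F=\sum_x\frac1{1+(\gamma-1)\eta_xw_x}+\alpha\sum_{e=uv}\frac1{1+c(\eta_u+\eta_v)w_e}.
$$

**Each site has two optimal states.** For scalars $\eta,w\ge0$ define

$$
\theta=\frac1\gamma\Big(\frac{\eta^q}q+\frac{w^r}r\Big),\qquad
\Delta(\eta,w)=\frac1{1+(\gamma-1)\eta w}-1+\frac{\gamma-1}\gamma\,\theta .
$$

The weighted AM–GM inequality gives $\eta w\le\theta^\gamma$, with equality only if $\eta^q=w^r$. It also gives $\gamma\theta^{\gamma-1}\le1+(\gamma-1)\theta^\gamma$, with equality only if $\theta=1$. Hence

$$
\Delta\ge(\gamma-1)\,\theta\Big(\frac1\gamma-\frac{\theta^{\gamma-1}}{1+(\gamma-1)\theta^\gamma}\Big)\ge0,
$$

and $\Delta$ vanishes exactly at $(0,0)$ and $(1,1)$. It is continuous and tends to infinity as $\eta+w\to\infty$.

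The budgets imply $\sum_x\theta_x\le T$. With $F_0=|V|+|E|-(1-1/\gamma)T$, we get

$$
F\ge F_0+\sum_x\Delta(\eta_x,w_x)+\alpha\sum_{e=uv}\frac1{1+c(\eta_u+\eta_v)w_e}. \tag{24}
$$

**Constants.** Let $c=40/\delta_0$. Choose $a\in(0,1/2)$ with $3ca\le1$ and $(1-a)^{-r}\le1+\delta_0/4$. Call a site *on* if $(\eta_x,w_x)$ is within $a$ of $(1,1)$ in both coordinates, *off* if it is within $a$ of $(0,0)$, and *stray* otherwise.

By compactness, $\Delta\ge\Delta_0$ at every stray site, for some constant $\Delta_0>0$. Let $\alpha\le\min(1,\Delta_0/2)$ be the square of a positive rational. These constants depend only on $q$ and $r$.

**Completeness.** Given a cover of size at most $k$, enlarge it to size exactly $k$. Put $(\eta_x,w_x)=(1,1)$ on the cover and on all edges, and $(0,0)$ elsewhere. Then

$$
F\le F_0+\alpha|E|/c=F_0+\alpha\delta_0|E|/40 .
$$

**Soundness.** Suppose that every cover has size at least $k+\delta_0|E|$. Call an edge *served* if it is on and has an endpoint that is on. Let $W$ be the number of unserved edges.

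The budget for $w$ allows at most $T(1-a)^{-r}\le T+\delta_0|E|/2$ sites to be on. At least $|E|-W$ of them are edges, so at most $k+W+\delta_0|E|/2$ are vertices. Adding one endpoint of every unserved edge to these vertices gives a cover. Hence $W\ge\delta_0|E|/4$.

Consider an unserved edge $e=uv$ for which none of $e,u,v$ is stray. Either $e$ is off or both endpoints are off. In both cases $c(\eta_u+\eta_v)w_e\le2ca(1+a)\le1$, so the edge contributes at least $\alpha/2$ to (24).

Every other unserved edge involves a stray site. Such a site is involved in at most three edges and contributes at least $\Delta_0\ge2\alpha$. Therefore

$$
F\ge F_0+\alpha W/2\ge F_0+\alpha\delta_0|E|/8 .
$$

The two cases differ by at least $\alpha\delta_0|E|/10$, while $F\le\|Y\|_F^2\le3|E|$. This is a constant relative gap. ∎

### 6.6 Alternating minimization

*Proof of Proposition 2.* Let $d$ be a positive perfect square, $N=d^2$, and $l=n=m=N+1$. For $j\le N$ take $K_j=N^2e_je_j^T$, and take $K_m=d\,e_me_m^T$. Let $Y$ be diagonal, with $Y_{jj}^2=4/(dN)$ for $j\le N$ and $Y_{mm}=1$. For $L=\operatorname{diag}(w)$,

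$$
F=\frac1{1+d\,\eta_mw_m}+\frac4{dN}\sum_{j\le N}\frac1{1+N^2\eta_jw_j}.
$$

Let $u=(1/N,\dots,1/N,0)$. At the uniform weights $\eta=\mathbf 1/m$ and at $w=u$, we have for every $j\le N$

$$
-\frac{\partial F}{\partial w_j}=\frac{4N}{dm\,(1+N/m)^2}>\frac dm=-\frac{\partial F}{\partial w_m}.
$$

So $w=u$ satisfies the optimality conditions on the simplex. By strict convexity in $w$ and the equality case of Lemma 2, the first update is $L=\operatorname{diag}(u)$.

Given this $L$, the objective does not depend on $\eta_m$. It is symmetric, strictly convex and decreasing in the other weights, so the next update is $\eta=u$. The same argument shows that the following update leaves $L=\operatorname{diag}(u)$ unchanged.

The method therefore stops at the value $1+2/d$. With its optimal $C$, this point minimizes (1) over $(C,L)$ and over $(C,\eta)$, and hence over each single block.

On the other hand, $\eta=w=e_m$ has value $1/(1+d)+4/d\le5/d$. The ratio is at least $d/5=\sqrt{m-1}/5$. ∎
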